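# The Price of Pairwise Repulsion in Soft Quality-Diversity Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Quality-Diversity (Soft QD) scores a population by how well it illuminates a behavior space. Its algorithm, SQUAD, optimizes a lower bound on this score built from pairwise repulsions. We ask how much score can be lost when that lower bound is optimized perfectly. We determine the worst case, up to universal constants, for every population size $N$ and behavior dimension $d$. The loss factor is

$$(1+3\tanh^2\lambda)^{d/2},\qquad\text{where}\qquad(\cosh 3\lambda)^{d/2}=N/\sqrt{\log eN}.$$

It has order $2^d$ for large populations and $N^{2/3}/(\log N)^{1/3}$ in high dimensions. The guarantee holds for every population that no single replacement improves, and it is tight on a landscape with one Gaussian hill. In high dimensions, no other radial repulsion kernel avoids a polynomial loss. The proof rests on a sharp comparison between Rényi divergences of Gaussians, which also shows that a Gaussian channel with any bounded input set has capacity at most twice its cutoff rate.

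## 1 Introduction

Quality-diversity (QD) optimization searches for many good solutions that behave differently from one another. Most QD methods divide the behavior space into cells, which scales poorly with dimension. Hedayatian & Nikolaidis (2026) replaced the cells with an integral, the *Soft QD Score*. To optimize it, they kept two terms of an inclusion-exclusion expansion and obtained the *SQUAD objective*, a sum of qualities minus a sum of pairwise penalties. This objective has since been used to train populations of policies and language models (Hedayatian et al., 2026).

To see what the truncation can cost, consider a landscape with a single hill of quality. In high dimensions, a solution near the summit overlaps slightly with many others. The score counts a shared region once, whereas the penalty charges for it once per pair. An optimizer may therefore push solutions down the hill while there is still room at the top.

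The existing analysis bounds the difference between the score and the objective at a given population, and the two agree when the solutions are far apart. This does not tell us whether the population that the objective *selects* is good, because the best population may be one that the objective rejects. To our knowledge, no approximation ratio for the SQUAD objective was known.

We make three contributions:

1. We determine this approximation ratio up to universal constants, simultaneously for all $N$ and $d$.
2. We prove the sharp Gaussian comparison inequality that underlies it.
3. We show that retuning the bandwidth, or replacing the kernel, still leaves a loss polynomial in $N$.

## 2 Background

A QD problem consists of a solution space $\Theta$, a quality function $f:\Theta\to[0,\infty)$ that is not identically zero, and a descriptor $\mathrm{desc}:\Theta\to\mathbb R^d$. A population $\boldsymbol\theta$ is an $N$-tuple of solutions, with qualities $f_i$ and descriptors $b_i$.

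We rescale so that the kernel width is $\sigma=1$ and divide all scores by $(2\pi)^{d/2}$. Neither step affects ratios. Let $p_b$ be the density of $\mathcal N(b,I)$. The Soft QD Score and the SQUAD objective are

$$S(\boldsymbol\theta)=\int_{\mathbb R^d}\max_i f_i\,p_{b_i}(y)\,dy,\qquad \tilde S(\boldsymbol\theta)=\sum_i f_i-\sum_{i<j}\sqrt{f_if_j}\,e^{-\|b_i-b_j\|^2/8}.$$

Theorem 2 of Hedayatian & Nikolaidis (2026) states that $\tilde S\le S$. We write $\mathrm{OPT}_N$ for the supremum of $S$ over populations of size $N$.

We assume throughout that $\inf f=0$, so that an optimizer can effectively discard a member. Some such assumption is needed. Suppose there are only two solutions, with a common descriptor and qualities $1$ and $4/(N-1)^2$, where $N\ge4$. Then no single replacement improves $\tilde S$ at $N$ copies of the worse solution, although they lose a factor $(N-1)^2/4$.

Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

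## 3 The Price of Pairwise Repulsion

Call a population **stable** if replacing one member by any other solution does not increase $\tilde S$. Every maximizer of $\tilde S$ is stable. The **price** $\Pi(N,d)$ is the supremum of $\mathrm{OPT}_N/S(\boldsymbol\theta)$ over all $d$-dimensional problems and all stable populations of size $N$.

If stability were defined using $S$ itself, submodularity would bound the price by $2$ (Nemhauser et al., 1978). Anything larger is due to the pairwise approximation. For $n\ge1$, define

$$\Gamma_d(n)=(1+3\tanh^2\lambda)^{d/2},\qquad\text{where }\lambda\ge0\text{ solves }(\cosh3\lambda)^{d/2}=n.$$

**Theorem 1.** *Let $N\ge2$, $d\ge1$ and $\Gamma=\Gamma_d\big(N/\sqrt{\log eN}\big)$. Then $\Pi(N,d)\asymp\Gamma$. More precisely:*

***Guarantee.*** *In every problem, every stable population satisfies*

$$\mathrm{OPT}_N\le C\,\Gamma\,\tilde S(\boldsymbol\theta)\qquad\text{and}\qquad \mathrm{OPT}_N\le\big(4\Gamma_d(N)+2\big)\,\tilde S(\boldsymbol\theta).$$

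***Tightness.*** *There is $w>2$ such that, in the problem $\Theta=\mathbb R^d$, $\mathrm{desc}(\theta)=\theta$, $f(\theta)=e^{-\|\theta\|^2/2w}$, every population with $\tilde S(\boldsymbol\theta)\ge0$ satisfies*

$$\mathrm{OPT}_N\ge c\,\Gamma\,S(\boldsymbol\theta).$$

*In this problem $\tilde S$ attains its maximum, and the maximum is positive.*

The proof is in Appendix B. The guarantee requires no smoothness or other structure from the landscape. The worst case is nevertheless as simple as a differentiable QD problem can be, and it affects every population on which the lower bound is nonnegative.

## 4 From Pairwise Overlaps to Illumination

The SQUAD kernel is an inner product: $e^{-\|b-b'\|^2/8}=\int\sqrt{p_bp_{b'}}$. For a probability density $g$, define

$$F_g(b)=\Big(\int\sqrt{g\,p_b}\Big)^2,\qquad \Lambda(N,d)=\sup_g\ \sup_{b_1,\dots,b_N}\int\max_iF_g(b_i)\,p_{b_i}(y)\,dy.$$

A stable population essentially certifies that the whole landscape lies below a multiple of some $F_g$. This reduces the guarantee to a bound on $\Lambda$.

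For $a\ne1$, let $D_a(p\|q)=\frac1{a-1}\log\int p^aq^{1-a}$ be the Rényi divergence. Then $F_g(b)=e^{-D_{1/2}(p_b\|g)}$, so stability gives information at order $1/2$. Bounding a maximum requires an order above $1$. The next theorem converts one into the other.

Fix $E>0$. For $a>0$, let $u_a>1$ be the solution of

$$(1-1/u)(u-1+1/a)=E.\tag{1}$$

Put $v=u_{1/2}$, so that $E=v-1/v$, and define

$$r_a=a(u_a-1),\qquad \kappa_a=\frac{1-1/u_a}{1-1/v}=\frac{a(v+1)}{1+r_a},$$

$$J_a=J_a(E)=\frac{a\log u_a-\log(1+r_a)}{2(a-1)}+\frac12\Big(1-\frac1{u_a}\Big)\qquad(a\neq1).$$

The left side of (1) increases in $u$ and decreases in $a$. Hence $u_a$, $r_a$ and $\kappa_a$ increase with $a$, and $\kappa_a>1$ for $a>1/2$.

**Theorem 2.** *Let $E>0$, $a>1$ and $\beta=\kappa_a(a-1)$. For every probability density $g$ on $\mathbb R^d$ there is a smooth $q>0$ with $\int q\le1$ such that*

$$D_a(p_b\|q)-dJ_a\ \le\ \kappa_a\big(D_{1/2}(p_b\|g)-dJ_{1/2}\big)\qquad\text{for all }b\in\mathbb R^d.\tag{2}$$

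*Moreover, $\nabla^2\log q^{1-a}\succeq-\frac{1+\beta}{\kappa_a-1}I$.*

The proof is in Appendix A. Equality holds for all $b$ when $g$ and $q$ are the densities of $\mathcal N(0,vI)$ and $\mathcal N(0,u_aI)$.

**Where the formula comes from.** Qualities scale correctly in (2) when $\kappa_a=a/(a-1)$. This forces $a=v(v+2)/2>3/2$, and the endpoint $3/2$ produces the exponent $2/3$. Matching $v$ to the population size leads to a cubic equation, solved by $v+1=2\cosh\lambda$. Hölder's inequality then gives $\Lambda\le\Gamma_d(N)$.

**Where the logarithm comes from.** The Hessian bound lets us use a tail inequality for semi-log-convex functions. This gains a factor $\sqrt{\log N}$ in population size. A random population shows that nothing more can be gained.

## 5 Consequences

We now examine how the price scales, whether tuning removes it, and what Theorem 2 says outside QD. The proofs are in Appendix C.

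### 5.1 Scaling with the behavior dimension

**Corollary 1.** *We always have $\Gamma_d(N)\le\min(2^d,N^{2/3})$. If $N\ge d^d$, then $\Pi(N,d)\asymp2^d$. If $d\ge(\log N)^2$, then $\Pi(N,d)\asymp N^{2/3}/(\log N)^{1/3}$.*

The curse of dimensionality thus survives the removal of the archive, and only the population size caps it. For the default SQUAD population $N=1024$, the value of $\Gamma_d(N)$ is about $11$, $30$ and $55$ at $d=4$, $8$ and $16$. It tends to about $102$ as $d\to\infty$.

### 5.2 Retuning the repulsion

In practice, SQUAD's bandwidth is a hyperparameter. More generally, let $k:[0,\infty)\to[0,1]$ satisfy $k(0)=1$ and $k(t)\to0$ as $t\to\infty$, and put

$$\tilde S_k=\sum_if_i-\sum_{i<j}\sqrt{f_if_j}\,k(\|b_i-b_j\|).$$

The kernel may depend on $N$ and $d$.

**Theorem 3.** *For $d\ge N$ and every such $k$, there is a finite problem in which every population that is stable for $\tilde S_k$ satisfies $\mathrm{OPT}_N\ge N^{3-2\sqrt2-o(1)}S(\boldsymbol\theta)$. The term $o(1)$ tends to zero as $N\to\infty$, uniformly in $k$ and $d$.*

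Strong repulsion leaves a valuable region mostly empty. Weak repulsion spends the whole population on redundant solutions. At a suitable distance, every kernel makes one of these two errors.

### 5.3 Capacity and cutoff rate

For a nonempty bounded set $A\subset\mathbb R^d$, let $\mathcal C_a(A)=\inf_q\sup_{b\in A}D_a(p_b\|q)$, with the infimum over probability densities and $D_1$ the relative entropy. For the Gaussian channel with input set $A$, the quantity $\mathcal C_1$ is the capacity and $\mathcal C_{1/2}$ is the cutoff rate.

**Corollary 2.** *Let $a>1$. If $\mathcal C_{1/2}(A)\le dJ_{1/2}(E)$, then $\mathcal C_a(A)\le dJ_a(E)$. Moreover, $\mathcal C_a(A)\le2a\,\mathcal C_{1/2}(A)$ and $\mathcal C_1(A)\le2\,\mathcal C_{1/2}(A)$.*

Here $J_a(E)$ is the order-$a$ capacity of the scalar Gaussian channel with power $E$ (Nakiboğlu, 2019). So a power constraint is extremal among all input sets with a given cutoff rate. The factor $2$ is approached by large orthogonal signal sets (Gallager, 1968).

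## 6 Related Work

The closest work is that of Hedayatian & Nikolaidis (2026), who prove $\tilde S\le S$, additive error bounds, and submodularity of $S$. Hedayatian et al. (2026) derive policy gradients for $\tilde S$. Lin et al. (2026) avoid the pairwise bound by optimizing sampled and smoothed versions of $S$. Our results quantify what such direct methods stand to gain. With equal qualities, $S$ is the Wills functional of a finite set, whose logarithm Mourtada (2025) characterizes up to constant factors.

In coding terms, $S$ measures the probability of correct decoding and $\tilde S$ is the union-Bhattacharyya bound. The gap between cutoff rate and capacity for particular channels is classical (Gallager, 1968), and it is the phenomenon behind our lower bounds. Our Hölder step is the converse argument of Arimoto (1973). Logarithmic prefactors like ours occur in refined strong converses (Cheng & Nakiboğlu, 2020). Those results concern a prescribed input constraint, whereas here the constraint is an arbitrary landscape. Haussler & Opper (1997) relate mutual information to Hellinger entropy for general families. Guillén i Fàbregas et al. (2013) find the extremal cutoff rates among binary-input symmetric channels.

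Our analytic tools are Borell's (1982) reverse hypercontractivity and the tail inequality of Eldan & Lee (2018), in the sharp form due to Lehec (2016). Liu et al. (2020) brought reverse hypercontractivity to coding converses, and Bakry et al. (2012) developed dimension-dependent forms for the heat semigroup. We have not found Theorem 2 in this literature.

## 7 Conclusion

We determined the worst-case cost of optimizing Soft QD through its pairwise lower bound, for every population size and dimension. The cost is bounded in each fixed dimension, but it grows exponentially with the dimension until the population size limits it.

The results have limitations. They concern the objective, and do not analyze SQUAD's gradient steps or its nearest-neighbor truncation. Bounded behavior spaces are covered only when the score is measured after the logit transformation. Finally, we do not claim that the exponent in Theorem 3 is sharp, and that theorem does not cover kernels tuned to each individual landscape.

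## Appendix A: Comparing Rényi Orders

### A.1 Notation and tools

Let $\mu=\mathcal N(0,I)$, and let $\phi_t$ be the density of $\mathcal N(0,tI)$. For $0<\rho<1$, let $L_\rho(x,\cdot)$ be the density of $\mathcal N(\rho x,(1-\rho^2)I)$ with respect to $\mu$. This kernel is symmetric. The operators $U_\rho h(x)=\int L_\rho(x,z)h(z)\,\mu(dz)$ preserve $\mu$-integrals and satisfy $U_\rho U_{\rho'}=U_{\rho\rho'}$.

We use three published results.

**(R) Reverse hypercontractivity** (Borell, 1982). Let $p'\le p<1$ be nonzero, with $\rho^2\le(1-p)/(1-p')$. Then $\|U_\rho h\|_{L^{p'}(\mu)}\ge\|h\|_{L^p(\mu)}$ for measurable $h\ge0$.

**(T) Tail inequality** (Lehec, 2016, Theorem 3). Let $m>0$ be smooth, with $\int m\,d\mu=1$ and $\nabla^2\log m\succeq-BI$ for some $B\ge1$. Then $\mu\{m>t\}\le CB/(t\sqrt{\log t})$ for $t>1$. By normalizing and translating, this also holds when $\int m\,d\mu\le1$, and for $\mathcal N(b,I)$ in place of $\mu$.

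**(L) Log-concavity.** Marginals of log-concave functions are log-concave (Prékopa, 1973). A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$, and it has mass at least $1/e$ on each side of $0$ (Lovász & Vempala, 2007, Lemmas 5.4 and 5.5).

### A.2 A Gaussian identity

Let $\varrho_a^2=r_a/(1+r_a)$. Equation (1) reads $a^2u_aE=r_a(1+r_a)$. Substituting $y=\sqrt{u_a}\,z$ and $b=\sqrt E\,x$ and completing the square gives

$$p_b(y)^a\phi_{u_a}(y)^{1-a}=Z_a(b)\,L_{\varrho_a}(x,z)\,\phi_{u_a}(y),\tag{3}$$

where

$$Z_a(b)=u_a^{ad/2}(1+r_a)^{-d/2}\exp\Big(\frac{a(a-1)\|b\|^2}{2(1+r_a)}\Big).$$

Note that $\phi_{u_a}(y)\,dy=\mu(dz)$. Integrating (3) therefore yields

$$D_a(p_b\|\phi_{u_a})=dJ_a+\kappa_a\frac{\|b\|^2-dE}{2(v+1)}.\tag{4}$$

Since $\kappa_{1/2}=1$, this proves the equality case of (2). It also shows that

$$F_{\phi_v}(b)=Z_{1/2}(b)^2=\Big(\frac{4v}{(v+1)^2}\Big)^{d/2}e^{-\|b\|^2/(2(v+1))}.\tag{5}$$

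### A.3 Proof of Theorem 2

Write $u=u_a$, $\kappa=\kappa_a$, $\rho_0=\varrho_{1/2}$ and $\rho_2=\varrho_a$. Then $\rho_0^2/(1-\rho_0^2)=(v-1)/2$. Define $\rho_1\in(\rho_0,1)$ by

$$\rho_1^2/(1-\rho_1^2)=(1+\beta)(v-1).$$

Using $\kappa+\beta=\kappa a$ and $\kappa u/(u-1)=v/(v-1)$, we find

$$\frac{\kappa+\beta}{\rho_2^2}=\kappa a+\frac\kappa{u-1}=\beta+\frac v{v-1}=\frac{1+\beta}{\rho_1^2}.$$

Hence $\tau=\rho_1/\rho_2$ satisfies $\tau^2=(1+\beta)/(\kappa+\beta)<1$.

Let $h(z)=(g/\phi_v)(\sqrt v\,z)$, so that $\int h\,d\mu=1$. Define

$$h_1=U_{\rho_0/\rho_1}h,\qquad h_2=U_\tau(h_1^{-\beta}),\qquad q(y)=\phi_u(y)\,h_2(y/\sqrt u)^{-1/(a-1)}.$$

The function $h_1$ is finite and positive, and $\int h_1\,d\mu=1$.

**The divergence bound.** Fix $x$. Draw $X_1\sim\mathcal N(\rho_1x,(1-\rho_1^2)I)$, and put

$$X_0=(\rho_0/\rho_1)X_1+\sqrt{1-\rho_0^2/\rho_1^2}\;G$$

for an independent $G\sim\mu$. Then $X_0\sim\mathcal N(\rho_0x,(1-\rho_0^2)I)$ and $h_1(X_1)=\mathbb E[h(X_0)\mid X_1]$. The squared correlation between corresponding coordinates of $X_0$ and $X_1$ is

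$$\frac{\rho_0^2(1-\rho_1^2)}{\rho_1^2(1-\rho_0^2)}=\frac1{2(1+\beta)}.$$

After standardizing both vectors, (R) applies with $p=1/2$ and $p'=-\beta$. It gives

$$U_{\rho_2}h_2(x)=U_{\rho_1}(h_1^{-\beta})(x)\le\big(U_{\rho_0}\sqrt h\,(x)\big)^{-2\beta}<\infty.\tag{6}$$

Take $x=b/\sqrt E$. By (3),

$$\int p_b^aq^{1-a}=Z_a(b)\,U_{\rho_2}h_2(x),\qquad F_g(b)=F_{\phi_v}(b)\big(U_{\rho_0}\sqrt h\,(x)\big)^2.$$

So (6) becomes

$$\int p_b^aq^{1-a}\le Z_a(b)\big(F_{\phi_v}(b)/F_g(b)\big)^\beta.\tag{7}$$

Taking logarithms and using (4) gives (2).

**The mass bound.** Apply (R) to $h_1^{-\beta}$ with $p=-1/\beta$ and $p'=-\kappa/\beta=-1/(a-1)$. These exponents satisfy $(1-p)/(1-p')=\tau^2$. Thus $\|h_2\|_{p'}\ge\|h_1^{-\beta}\|_p=1$, which means $\int q=\int h_2^{p'}d\mu\le1$.

**The Hessian bound.** The function $h_2(z)\exp\big(\frac{\tau^2\|z\|^2}{2(1-\tau^2)}\big)$ is the Laplace transform of a positive measure. It is finite everywhere, by (6) and $\tau>\rho_1$, so it is smooth and log-convex. The claim follows because $\tau^2/(1-\tau^2)=(1+\beta)/(\kappa-1)$, $u>1$, and $\phi_u^{1-a}$ is log-convex. ∎

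## Appendix B: Determining the Price

### B.1 Reduction to $\Lambda$

**Lemma 1.** *(i) Every stable population has $\mathrm{OPT}_N\le(4\Lambda(N,d)+2)\tilde S$. (ii) If $f=F_g\circ\mathrm{desc}$, then every population with $\tilde S\ge0$ has $S\le3$.*

*Proof.* Let $W=\sum_if_i$, let $R=W-\tilde S$ be the total penalty, and let $\Psi=\sum_i\sqrt{f_ip_{b_i}}$. Then $\|\Psi\|_2^2=W+2R$ and $S\le W$.

(i) The marginal value of member $i$ is

$$\Delta_i=f_i-\sum_{j\ne i}\sqrt{f_if_j}\,e^{-\|b_i-b_j\|^2/8}.$$

Consider any solution, with quality $f$ and descriptor $b$. Substituting it for member $i$ does not increase $\tilde S$, so

$$f-\sqrt f\,\langle\Psi,\sqrt{p_b}\rangle\le\Delta_i.\tag{8}$$

The inner product is at most $\|\Psi\|_2$. Letting $f\to0$ therefore shows $\Delta_i\ge0$. Since $\sum_i\Delta_i=W-2R$, we get $W\ge2R$. It follows that $\|\Psi\|_2^2\le4\tilde S$ and $\min_i\Delta_i\le\tilde S/N$.

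As $f\not\equiv0$, (8) also shows $\Psi\ne0$. Put $g=\Psi^2/\|\Psi\|_2^2$. Applying the AM-GM inequality in (8) gives

$$f\le\langle\Psi,\sqrt{p_b}\rangle^2+2\tilde S/N\le4\tilde S\,F_g(b)+2\tilde S/N.$$

Insert this bound into the score of an arbitrary population of size $N$.

(ii) Here $W=\langle\Psi,\sqrt g\rangle\le\sqrt{W+2R}\le\sqrt{3W}$. Hence $S\le W\le3$. ∎

### B.2 Choice of parameters

Given $n>1$, let $\lambda$ be as in the definition of $\Gamma=\Gamma_d(n)$. Set

$$v=2\cosh\lambda-1,\qquad E=v-1/v,\qquad\alpha=v(v+2)/2>3/2.$$

Substitution in (1) shows that $u=u_\alpha=v+2-2/v$, and that

$$uv=2(\alpha-1)=(v+1)^2-3,\qquad 1+r_\alpha=(v+1)(\alpha-1)=\cosh3\lambda=n^{2/d}.$$

Consequently $\kappa_\alpha=\alpha/(\alpha-1)$, and $\beta=\alpha$ at this order. Also $4uv/(v+1)^2=1+3\tanh^2\lambda$, so (5) gives

$$Z_\alpha(b)\,F_{\phi_v}(b)^\alpha=\Gamma^\alpha/n\qquad\text{for all }b.\tag{9}$$

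We will also use

$$\cosh3\lambda\le\cosh^9\lambda,\tag{10}$$

which follows by integrating $\tanh3\lambda\le3\tanh\lambda$.

Fix a density $g$ and write $F=F_g$. Let $q_a$ be the function that Theorem 2 provides at order $a$, for this $E$. By (7) and (9),

$$\int(F(b)p_b)^\alpha q_\alpha^{1-\alpha}\le\Gamma^\alpha/n\qquad\text{for all }b.\tag{11}$$

Taking $n=N$ and applying Hölder's inequality,

$$\int\max_iF(b_i)p_{b_i}\le\Big(\sum_i\int(F(b_i)p_{b_i})^\alpha q_\alpha^{1-\alpha}\Big)^{1/\alpha}\le\Gamma_d(N).$$

Together with Lemma 1, this proves the guarantee with explicit constants.

### B.3 The sharp upper bound

From now on, let $n=N/\sqrt{\log eN}$. For $N\ge2$ we have $\log n\ge\frac14\log eN$, and hence $n\sqrt{\log n}\ge N/2$. Put $a=72\alpha/73>1$.

**Lemma 2.** *For every $b$,*

$$\int\big(F(b)p_b-e\Gamma(q_\alpha+q_a)\big)_+\le\frac{C\,\Gamma}{n\sqrt{\log n}}.$$

*Proof.* Let $\bar F=e^{-dJ_{1/2}}$, which is the value of (5) at $\|b\|^2=dE$. Let $\xi=\log(\bar F/F(b))$. We have $(1+r_\alpha)/u=v(v+1)/2$ and $\log v\ge1-1/v$. With (10), these give

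$$\frac{n\bar F}\Gamma=\Big(\frac{v(v+1)}2\,e^{-(1-1/v)}\Big)^{d/2}\ge(\cosh\lambda)^{d/2}\ge n^{1/9}.\tag{12}$$

**High quality: $\xi\le\frac1{18}\log n$.** By (12), $t=nF(b)/\Gamma\ge n^{1/18}$. Define

$$m=t\Big(\frac{F(b)p_b}{\Gamma q_\alpha}\Big)^{\alpha-1}.$$

By (11), $\int m\,p_b\le1$. By Theorem 2,

$$\nabla^2\log m\succeq-(\alpha-1)I-(\alpha^2-1)I\succeq-2\alpha^2I.$$

The set where $F(b)p_b>e\Gamma q_\alpha$ is $\{m>te^{\alpha-1}\}$. So (T) gives

$$\int\big(F(b)p_b-e\Gamma q_\alpha\big)_+\le F(b)\,\frac{2C\alpha^2}{te^{\alpha-1}\sqrt{\log t}}.$$

Since $F(b)/t=\Gamma/n$ and $\alpha^2e^{1-\alpha}$ is bounded, the lemma holds in this case.

**Low quality: $\xi>\frac1{18}\log n$.** Here we use the lower order $a$. For $0<s<1$, put $\psi(s)=2(1-s)J_{1/s}$. Then $\psi(s)=H(s,u_{1/s})$, where

$$H(s,y)=\log y-s\log\Big(1+\frac{y-1}s\Big)+\frac{(1-s)E}{y-1+s}.$$

At $y=u_{1/s}$, equation (1) gives $\partial_yH=0$ and $\partial_sH=-\log(1+r_{1/s})$. Hence $\psi'(s)=-\log(1+r_{1/s})$.

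With $r=r_{1/s}$, equation (1) can also be written as

$$s^2r=E\Big(1-(1-s)\frac r{1+r}\Big).$$

Since $r$ decreases in $s$, the right side increases, and so does $s^2r_{1/s}$.

Let $s_0=1/\alpha$, $s_1=1/a$ and $\delta=s_1-s_0=s_0/72$. On $[s_0,s_1]$ we have $r_{1/s}\ge(72/73)^2r_\alpha\ge\frac{35}{36}r_\alpha$. By concavity of the logarithm, $\frac d2\log(1+r_{1/s})\ge\frac{35}{36}\log n$ on this interval. Equations (4) and (9) give $\bar Fe^{d\psi(s_0)/2}=\Gamma n^{-s_0}$. Integrating $\psi'$, we obtain

$$\bar Fe^{d\psi(s_1)/2}\le\Gamma n^{-s_1+\delta/36}.$$

Next, $\kappa_a\le\kappa_\alpha=1/(1-s_0)$ implies $1-(1-s_1)\kappa_a\ge\delta$. Therefore (2) yields

$$\Big(\int(F(b)p_b)^aq_a^{1-a}\Big)^{1/a}\le\bar Fe^{d\psi(s_1)/2}\,e^{-(1-(1-s_1)\kappa_a)\xi}\le\Gamma n^{-s_1-\delta/36}.$$

Finally, $(x-y)_+\le x^ay^{1-a}$ for positive $x,y$, and $a\delta=1/73$. Thus

$$\int\big(F(b)p_b-e\Gamma q_a\big)_+\le\Gamma\,n^{-1-1/2628},$$

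which is at most a constant times $\Gamma/(n\sqrt{\log n})$. ∎

To finish the upper bound, write $Q=e\Gamma(q_\alpha+q_a)$. Pointwise,

$$\max_iF(b_i)p_{b_i}\le Q+\sum_i\big(F(b_i)p_{b_i}-Q\big)_+.$$

Integrating and using Lemma 2 gives $\Lambda(N,d)\le(2e+2C)\Gamma$. Since $\Gamma\ge1$, Lemma 1(i) completes the guarantee.

### B.4 The matching lower bound

Take $\Theta=\mathbb R^d$, the identity descriptor, and $f=F_{\phi_v}$. By (5), this is a constant multiple of the landscape in Theorem 1 with $w=v+1>2$. By Lemma 1(ii), the claimed inequality will follow from $\mathrm{OPT}_N\ge c\Gamma$.

Write $\varrho=\varrho_\alpha$ and $L=L_\varrho$, so that $1-\varrho^2=n^{-2/d}$. By (3) and (9),

$$f(b)\,p_b(y)=\Gamma\,\phi_u(y)\big(L(x,z)/n\big)^{1/\alpha}.$$

Choose $b_i=\sqrt E\,X_i$ with independent $X_i\sim\mu$. Then

$$\mathrm{OPT}_N\ge\mathbb E\,S=\Gamma\int\mathbb E\max_i\big(L(X_i,z)/n\big)^{1/\alpha}\,\mu(dz).\tag{13}$$

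**Lemma 3.** *If $\big|\|z\|^2-d\big|\le\sqrt d/9$, then $\mu\{x:L(x,z)\ge n/e\}\ge1/(24N)$.*

*Proof.* We first observe that a log-concave density with mean $0$ and variance $1$ is at least $1/32$ at every point $t$ with $|t|\le1/12$. By (L), each side of $t$ carries mass above $1/4$. By Chebyshev's inequality, each of $[-3,t]$ and $[t,3]$ then carries mass above $1/8$. Both intervals contain a point of density at least $1/32$, and unimodality proves the observation.

By symmetry of $L$,

$$\log L(x,z)=\log n+\frac{\|x\|^2}2-\frac{\|x-\varrho z\|^2}{2(1-\varrho^2)},$$

which is concave in $x$. So, by (L), the function

$$\omega(t)=e^t\,\mu\{x:\log L(x,z)\ge t\}$$

is log-concave.

Let $X'=\varrho z+\sqrt{1-\varrho^2}\,G$ with $G\sim\mu$, and let $\mathcal E$ be an independent standard exponential variable. Since $X'$ has law $L(x,z)\mu(dx)$, the function $\omega$ is the density of

$$\log L(X',z)-\mathcal E=\log n+\frac{\varrho^2}2\big(\|z\|^2-\|G\|^2\big)+\varrho\sqrt{1-\varrho^2}\,\langle z,G\rangle-\mathcal E.$$

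This variable has mean $\log n-1+\frac{\varrho^2}2(\|z\|^2-d)$ and variance

$$\varsigma^2=1+\varrho^4d/2+\varrho^2(1-\varrho^2)\|z\|^2.$$

The mean is within $\varrho^2\sqrt d/18\le\varsigma/12$ of $\log n-1$. Also $\varrho^2\le\frac2d\log n$, so $\varsigma^2\le1+2\varrho^2d\le4\log eN$. The observation now gives

$$\mu\{x:L(x,z)\ge n/e\}=\frac en\,\omega(\log n-1)\ge\frac e{32\,n\varsigma}\ge\frac e{64N}\ge\frac1{24N}.\qquad∎$$

For $z$ as in Lemma 3, some $X_i$ satisfies $L(X_i,z)\ge n/e$ with probability at least $1-e^{-1/24}$. The set of such $z$ has positive $\mu$-measure for each $d$, and this measure has a positive limit by the central limit theorem. It is therefore bounded below uniformly in $d$. Equation (13) gives $\mathrm{OPT}_N\ge c\Gamma$.

It remains to check that a maximizer exists. Setting $f(\infty)=0$ extends $\tilde S$ continuously to the compact space $(\mathbb R^d\cup\{\infty\})^N$, where its maximum is positive. Since $w>2$, the function $\sqrt{f(b)}$ decays more slowly than any translate of $e^{-\|b\|^2/8}$. A sufficiently distant solution thus has positive marginal value, so a maximizer has no member at infinity. This completes the proof of Theorem 1. ∎

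## Appendix C: Proofs of the Consequences

### C.1 Proof of Corollary 1

The definition of $\Gamma_d$ gives

$$\frac{\Gamma_d(n)}{2^d}=\Big(1-\frac3{4\cosh^2\lambda}\Big)^{d/2},\qquad\log\frac{n^{2/3}}{\Gamma_d(n)}=\frac d6\big(9\log\cosh\lambda-\log\cosh3\lambda\big).$$

With (10), these prove the two upper bounds. Now take $n=N/\sqrt{\log eN}$.

If $N\ge d^d$, then $n\ge cN^{3/4}$ implies $\cosh^2\lambda\ge(n^{2/d}/4)^{2/3}\ge c'd$. The first expression is then bounded below by a positive constant.

If $d\ge(\log N)^2$, then $\log\cosh3\lambda\le2/\sqrt d$, so $\lambda^4=O(1/d)$. The quadratic terms in the second expression cancel, leaving $O(d\lambda^4)=O(1)$. Theorem 1 gives both conclusions. ∎

### C.2 Proof of Theorem 3

Let $N$ be large. Put $\epsilon=1-1/\sqrt2$, $\ell=\epsilon\sqrt{2\log N}$, $M=\lceil\sqrt N\rceil$ and $\eta=k(\sqrt2\,\ell)$. Unit-quality solutions at $\ell\mathbf e_1,\dots,\ell\mathbf e_m$ have score

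$$V(m)=\mathbb E\exp\big(\ell\max_{i\le m}G_i-\ell^2/2\big),$$

where the $G_i$ are independent standard normal variables. Jensen's inequality and $\mathbb E\max_{i\le N}G_i\sim\sqrt{2\log N}$ give

$$V(N)\ge N^{2\epsilon-\epsilon^2-o(1)}.$$

For $t\ge\ell$, we have $\mathbb Ee^{\ell\max_{i\le m}G_i}\le(me^{t^2/2})^{\ell/t}$. Taking $m=4M$ and $t=\sqrt{2\log4M}$ gives

$$V(4M)\le N^{\sqrt2\epsilon-\epsilon^2+o(1)}.$$

Each problem below also contains one solution of quality zero.

**Strong repulsion: $\eta>1/(4M)$.** Use unit-quality solutions at $\ell\mathbf e_1,\dots,\ell\mathbf e_N$. If a stable population contains $m$ distinct ones, then $(m-1)\eta\le1$, since otherwise discarding a member would help. Hence $m\le4M$, and the loss is at least

$$V(N)/V(4M)\ge N^{(2-\sqrt2)\epsilon-o(1)}.$$

**Weak repulsion: $\eta\le1/(4M)$.** Use $M$ translates of $\{\ell\mathbf e_1,\dots,\ell\mathbf e_M\}$, all of quality $1$, and $N$ isolated solutions of quality $1/2$. Place these groups so far apart that $k\le1/(8N)$ between groups and the isolated solutions together score at least $N/4$.

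A repeated or zero-quality member has marginal value at most $0$. If one is present, some isolated solution is unused, and it would have marginal value at least $1/2-1/8$. So a stable population has no such member.

An isolated member has marginal value at most $1/2$. If one is present, some unit-quality solution is unused, and it would have marginal value at least $1-M\eta-1/8\ge5/8$. So a stable population contains only unit-quality solutions, and its score is at most $M\,V(M)$. The loss is at least

$$\frac N{4M\,V(4M)}\ge N^{(1/\sqrt2-\epsilon)^2-o(1)}.$$

In both cases the exponent is $3-2\sqrt2-o(1)$. ∎

### C.3 Proof of Corollary 2

Normalizing $q$ in Theorem 2 can only decrease $D_a(p_b\|q)$. Taking the supremum of (2) over $b\in A$ and then the infimum over $g$ gives

$$\mathcal C_a(A)-dJ_a(E)\le\kappa_a\big(\mathcal C_{1/2}(A)-dJ_{1/2}(E)\big)\qquad\text{for every }E>0.$$

This proves the first claim. As $E\to0$, we have $J_a,J_{1/2}\to0$ and $\kappa_a\to2a$, which proves the second. The third follows from $D_1\le D_a$ by letting $a\downarrow1$. ∎
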